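\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\nnz}{\operatorname{nnz}}
\newcommand{\myparagraph}[1]{\paragraph{#1.}}

\title{The Geometric Median in Linear Time\\ and a Constant Number of Secure Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The geometric median protects federated learning against corrupted updates, at a price equal to the number of secure sums needed to compute it. We determine this number. For any weighted point set in $\R^d$, a randomized protocol reaches accuracy $\eps$ with $O(1+\log(1/\eps)/\log d)$ sums of length $O(d)$, provided $\log(1/\eps)$ is at most a small power of $d$. A constant number of sums therefore gives any fixed inverse-polynomial accuracy, with no assumption on the position of the points. A lower bound for arbitrary protocols shows that this count is optimal up to a constant factor. On a single machine, the same algorithm computes a $(1+\eps)$-approximate geometric median of $m$ points in $O(md)$ operations whenever $\eps\ge (md)^{-O(1)}$. This is linear in the size of the input and improves the $O(md\log^3(m/\eps))$ bound of Cohen, Lee, Miller, Pachocki and Sidford. The method combines one exact Weiszfeld average with a small sample that approximates the nonlinear part of the objective, and moves to a central point of a sublevel set of the resulting model.
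\end{abstract}

\section{Introduction}\label{sec:intro}

In federated learning, a server combines model updates from many devices through a cryptographic primitive that returns only their sum~\cite{bonawitz,bell}. One corrupted update can move a sum arbitrarily far. Pillutla, Kakade and Harchaoui~\cite{rfa} proposed to aggregate with the geometric median instead, that is, with a minimizer of
\begin{equation}\label{eq:g}
g(v)=\sum_{i=1}^m\alpha_i\norm{v-w_i},\qquad \alpha_i>0,\quad \sum_{i=1}^m\alpha_i=1 .
\end{equation}
Each step of Weiszfeld's algorithm~\cite{weiszfeld} is a weighted average, so their RFA method can minimize $g$ with the existing primitive.

The case for RFA rests on the number of such steps being a constant. Three steps suffice in the experiments of~\cite{rfa}. The guarantee proved there is much weaker: $O(1/\eps^2)$ steps for accuracy $\eps$, improving to $O(1/\eps)$ away from the data points. Even a method that halved the error with every sum, on every input, would need $\log_2(1/\eps)$ sums. This leaves open whether a bounded number of sums can deliver high accuracy in the worst case.

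The question has a sequential counterpart, since one sum costs one pass over the data. To our knowledge, the fastest published high-accuracy algorithm takes $O(md\log^3(m/\eps))$ time~\cite{cohen}, and linear time was known only at the coarse accuracies, down to about $m^{-1/2}$, that plain sampling provides. The median of scalars, by contrast, can be found in linear time~\cite{blum} and in a constant number of passes with polynomially small memory~\cite{munro}.

\myparagraph{Contributions}
The results can be summarized as follows.
\begin{quote}
\emph{At inverse-polynomial accuracy, the geometric median costs a constant multiple of the arithmetic mean, both in secure sums and in running time.}
\end{quote}
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item \textit{Communication:} We give a protocol whose error bound shrinks by a factor $d^{\Omega(1)}$ in each iteration. An iteration uses two sums of length $d+O(\sqrt d)$ and three of length $O(\sqrt d)$. The rate holds from the first iteration. It does not depend on the number of devices, on their weights, or on how degenerate the input is.
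\item \textit{Running Time:} On an input of size $n$, dense or sparse, the same algorithm returns a $(1+\eps)$-approximate geometric median in $O(n(1+\log(1/\eps)/\log n))$ operations. This is $O(n)$ for $\eps\ge n^{-O(1)}$.
\item \textit{Optimality:} Once a message of $b$ bits is long enough to carry a vector, with a polylogarithmic margin, the number of secure sums needed is $\Theta(1+\log(1/\eps)/\log b)$. The lower bound holds already on a line, so in this regime the geometric median needs no more rounds than the scalar median, up to a constant factor.
\end{enumerate}
The upper bounds require $\log(1/\eps)\le d^c$ and $\log(1/\eps)\le n^c$, respectively, for an absolute $c>0$. The constants are large, and we do not claim a practical speedup.

\myparagraph{Overview}
Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:setup} fixes the cost models. Section~\ref{sec:algo} presents and analyzes the algorithm, using two propositions proved in the appendices. Section~\ref{sec:lower} proves the lower bound.

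\section{Related Work}\label{sec:related}

\textit{Robust aggregation} with the geometric median relies on its breakdown point of $1/2$~\cite{lopuhaa}, and appears in median-of-means estimation~\cite{minsker} and Byzantine gradient descent~\cite{chensuxu}. Computing it through secure averages, and counting those averages as its cost, is due to~\cite{rfa}.

\textit{Algorithms for the geometric median} begin with Weiszfeld's iteration, whose known rates are sublinear or depend on the instance~\cite{katz,beck}. Interior point methods give polynomial time~\cite{xueye}. The closest work is that of Cohen et al.~\cite{cohen}, who obtain $O(md\log^3(m/\eps))$ time and, by sampling, $O(d/\eps^2)$ time. They exploit the fact that the Hessian of a smoothed objective has at most one small eigenvalue. Our centering step uses a version of that observation for sublevel sets.

\textit{Coresets} approximate $g$ itself by a weighted sample whose size grows polynomially in $1/\eps$~\cite{chen,feldman,carmel}. We borrow their use of concentric shells and importance sampling, but apply it to the Taylor remainder of $g$. Uniform approximation through power series and tensor powers follows~\cite{sss,karnin}. To shorten the sampled vectors we use CountSketch~\cite{cw,mm,nn}.

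\textit{Iterative refinement} with an exact gradient and an approximate remainder underlies SVRG~\cite{svrg}, DANE~\cite{dane}, the iterative Hessian sketch~\cite{ihs}, and high-accuracy $\ell_p$ regression for $p>1$~\cite{adil,jlls}. Those analyses need the remainder at the optimum to be comparable to the current suboptimality. This fails for sums of distances, as Section~\ref{sec:obstacle} shows.

\textit{Multi-pass selection} of a scalar median has a well-understood trade-off between passes and memory~\cite{munro,guha}. Our lower bound adapts the pointer-chasing arguments of~\cite{nw,guha} to secure sums. The new part of the characterization is the upper bound.

\section{Problem Setup: The Geometric Median from Sums}\label{sec:setup}

\subsection{Setup and Cost Models}

Device $i$ holds $w_i\in\R^d$ and $\alpha_i$. The points may coincide or be collinear. Fix a minimizer $v^\star$ of \eqref{eq:g} and put $g^\star=g(v^\star)$. The letter $C$ denotes absolute constants that may change from line to line.

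\myparagraph{Accuracy}
We normalize the input so that $g(0)\le1$ and look for $v$ with $g(v)\le g^\star+\eps$. This also covers relative error. The mean $\bar w=\sum_i\alpha_iw_i$ satisfies $g(\bar w)\le g^\star+\norm{\bar w-v^\star}\le2g^\star$. Taking $\bar w$ as the origin and $g(\bar w)$ as the unit of length costs two more sums, after which additive error $\eps/2$ implies $g(v)\le(1+\eps)g^\star$. (If $g(\bar w)=0$, return $\bar w$.)

\myparagraph{Communication}
In one \emph{secure sum}, the server makes a broadcast, each device computes a vector, and the server receives the total. As in~\cite{rfa}, corrupted devices may choose their $w_i$ freely but follow the aggregation protocol. The inputs are fixed before the protocol draws its random coins. We describe the algorithm with real-valued messages, and Appendix~\ref{app:impl} reduces them to modular sums of words of logarithmic length.

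\myparagraph{Running Time}
We count arithmetic operations on real numbers, comparisons, square roots, and uniform or Gaussian draws. Once per point and iteration we also compute a bucket index $\lfloor\log_q r\rfloor$ at unit cost. Binary search can replace this operation with no change to the $O(md)$ bound when $d\ge\log m$. We write $\nnz$ for the total number of nonzero coordinates of the $w_i$.

\subsection{The Remainder and the Measure of Progress}\label{sec:obstacle}

At a point $v$, write $w_i-v=r_iu_i$ with $r_i\ge0$ and $\norm{u_i}=1$. If $r_i=0$, let $u_i$ be the first coordinate vector. Then $\xi=-\sum_i\alpha_iu_i$ is a subgradient of $g$ at $v$. It is the sum computed in a Weiszfeld step. We have
\begin{equation}\label{eq:f}
f(x):=g(v+x)-g(v)=\inp{\xi}{x}+D(x),\qquad D(x)=\sum_i\alpha_iD(x;r_i,u_i),
\end{equation}
where $D(x;r,u)=\norm{x-ru}-r+\inp{u}{x}$. This function is nonincreasing and $2$-Lipschitz in $r$, and for $\theta>0$,
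\begin{equation}\label{eq:basic}
0\le D(x;r,u)\le\min\Big\{2\norm x,\frac{\norm x^2}{2r}\Big\},\qquad D(x;r/\theta,u)=\frac{D(\theta x;r,u)}{\theta}.
\end{equation}

Weiszfeld's algorithm replaces each remainder by the quadratic bound in \eqref{eq:basic}. We will approximate $D$ to within a small relative error, but this alone is not enough. Put weights $\frac12-\theta$ and $\frac12+\theta$ at the points $0$ and $1$ of the real line, and let $v=-\theta$ for a small $\theta>0$. The suboptimality is $3\theta$, while $D(v^\star-v)$ is close to $1$. A small relative error in $D$ can thus exceed all the progress left to make. We therefore measure progress by
\begin{equation}\label{eq:psi}
\Psi(v)=\max_{\zeta\in\partial g(v)}\inp{\zeta}{v-v^\star},
\end{equation}
which bounds both $g(v)-g^\star$ and $D(v^\star-v)$. To keep $\Psi$ small, the next iterate will be placed well inside a sublevel set.

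\section{The Centered Weiszfeld Algorithm}\label{sec:algo}

The algorithm takes a contraction factor $K\ge2$, an accuracy $\eps$ and a failure probability $\delta$. For an absolute constant $C_2\ge5$ fixed in the analysis, set
\[
T=\Big\lceil\frac{\log(2/\eps)}{\log K}\Big\rceil,\qquad \eta=\frac1{C_2K},\qquad q=1+\eta,\qquad \nu=\frac{\eta\eps}{40}.
\]

\myparagraph{Shells}
Let $\varrho_j=\nu q^j$, $0\le j<J$, be all radii of this form that are at most $1/\nu$. Thus $J=O(\eta^{-1}\log(1/\nu))$. Device $i$ belongs to the shell with the largest $\varrho_j\le\max\{r_i,\nu\}$. Let $A_j$ be the total weight of shell $j$, and let $P_j$ be the distribution of $u_i$ when $i$ is drawn from the shell with probability $\alpha_i/A_j$. Empty shells are ignored. We write $P\phi$ for the integral of $\phi$ against a measure $P$, and put $\delta'=\delta/(5JT)$.

\myparagraph{Sampling a Shell}
Given a distribution $P$ on the unit sphere, draw a pilot $e\sim P$ and an independent standard Gaussian matrix $G\in\R^{4\times d}$. Let
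\[
s_1^\circ(u)=\norm{G(u-e)}^2,\qquad s_2^\circ(u)=\min\{\norm{G(u-e)}^2,\norm{G(u+e)}^2\}.
\]
The \emph{scores} $s_1,s_2$ are any positive functions with
\begin{equation}\label{eq:scores}
s_a^\circ\le s_a\le2s_a^\circ+\nu,\qquad a=1,2 .
\end{equation}
In exact arithmetic we take $s_a=s_a^\circ+\nu$. Define the density $\pi=\frac13(1+s_1/Ps_1+s_2/Ps_2)$ with respect to $P$. Draw $k=\lceil C\eta^{-8}\delta'^{-3}\rceil$ independent directions from $\pi P$, and let $\tilde P$ put mass $1/(k\pi(u))$ on each draw $u$. The total mass of $\tilde P$ is at most $3$.

\myparagraph{The Model}
Let $E$ be the span of $\xi$ and all sampled directions. The server never receives these directions. It receives their images under an independent CountSketch matrix $\Pi$ with $\lceil C(Jk)^2/(\eta^2\delta')\rceil$ rows, which has one random sign in a random position of each column. When $\Pi$ is injective on $E$, define a Euclidean norm on $\R^d$ by
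\[
\norm{x}'^{\,2}=\norm{\Pi x_E}^2+\norm{x-x_E}^2,
\]
where $x_E$ is the orthogonal projection of $x$ onto $E$. For $y\neq0$, the remainder in this norm is $D'(x;y)=\norm{x-y}'-\norm{y}'+\inp{y}{x}'/\norm{y}'$. The model of $f$ is
\begin{equation}\label{eq:model}
Q(x)=\inp{\xi}{x}+q^2\sum_jA_j\int D'\Big(x;\frac{\varrho_j}{q}u\Big)\,d\tilde P_j(u)+4\nu\,(1+\norm{x}').
\end{equation}
The linear term uses the true inner product. The server can evaluate $Q$ on $E$ from $\xi$, the sketches $\Pi u$ and the numbers $\inp{\xi}{u}$. It chooses the step by the procedure of Proposition~\ref{prop:center} below. Algorithm~\ref{alg:main} collects the steps.

\begin{algorithm}[t]
\caption{The Centered Weiszfeld Algorithm}\label{alg:main}
\begin{algorithmic}[1]
\State $v\gets0$, $\Gamma\gets2$
\For{$T$ iterations}
\State Broadcast $v$ and fresh $G,\Pi$; each device finds $r_i$, $u_i$ and its shell
\State Obtain $\xi$ and the weights $A_j$ \Comment{Sum 1}
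\State Draw a pilot $e_j\sim P_j$ in each shell and obtain $Ge_j$ \Comment{Sum 2}
\State Obtain the mean scores $P_js_1$ and $P_js_2$ \Comment{Sum 3}
\State Draw $\tilde P_j$ in each shell; for each draw $u$ obtain its scores, $\inp{\xi}{u}$ and $\Pi u$ \Comment{Sum 4}
\State Apply Proposition~\ref{prop:center} to $Q$, in the norm $\norm{\cdot}'$ and with $\gamma=5\eta\Gamma$, to get $x^+\in E$
\State Broadcast the coefficients of $x^+$ in terms of $\xi$ and the draws; assemble $x^+$ \Comment{Sum 5}
\State $v\gets v+x^+$, $\Gamma\gets\Gamma/K$
\EndFor
\State \Return $v$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
There is an absolute constant $c_0$ with the following property. Let $K\ge2$ and $\eps,\delta\in(0,1/2)$, and put $Z=(K\log(1/\eps)/\delta)^{c_0}$. On every input with $g(0)\le1$, Algorithm~\ref{alg:main} returns a point with $g(v)\le g^\star+\eps$ with probability at least $1-\delta$. Each of its $\lceil\log(2/\eps)/\log K\rceil$ iterations can be carried out
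\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item with two secure sums of length at most $d+Z$ and three of length at most $Z$, on words of $O(\log(mdZ/\eps))$ bits, or
\item on one machine with $O(\nnz+m+d+Z)$ operations.
\end{enumerate}
\end{theorem}

The overhead $Z$ depends on neither $m$ nor $d$, and it is added to the cost of a pass. So $K$ can be a small power of that cost at no extra charge.

\begin{corollary}\label{cor:main}
There is an absolute $c>0$ such that a point with $g(v)\le(1+\eps)g^\star$ can be found, for any input and $\eps\in(0,1/2)$,
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item with $O(1+\log(1/\eps)/\log d)$ secure sums of length at most $d+O(\sqrt d)$ and failure probability at most $d^{-c}/3$, if $\log(1/\eps)\le d^c$;
\item with $O(n(1+\log(1/\eps)/\log n))$ operations and failure probability at most $n^{-c}/3$, if $\log(1/\eps)\le n^c$, where $n$ is any upper bound on $\nnz+m+d$.
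\end{enumerate}
\end{corollary}
\begin{proof}
Normalize as in Section~\ref{sec:setup} and let $c=1/(6c_0)$. Take $K=1/\delta=3d^c$ in (i) and $K=1/\delta=3n^c$ in (ii). Then $Z=O(\sqrt d)$ and $Z=O(\sqrt n)$, respectively.
\end{proof}

\myparagraph{Robustness and Privacy}
The convergence analysis of RFA uses its aggregate only through the inequality $g(v)\le g^\star+\eps$, which Algorithm~\ref{alg:main} supplies. The information revealed is different. In each iteration the server sees the Weiszfeld sum, the step, and $O(Z)$ further numbers, which include short sketches of the sampled directions. The step is a combination with signed weights, and it need not satisfy the bounded-weight condition of~\cite[Definition~1]{rfa}. We make no privacy claim beyond this description. Some exposure is unavoidable in the worst case, because the geometric median can be one of the inputs.

\subsection{Convergence Analysis}

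The analysis has three ingredients. The first says that sampling preserves the remainder at all points simultaneously, up to a slight change of radius. Appendix~\ref{app:sample} contains the proof.

\begin{proposition}[Sampling]\label{prop:sample}
Let $P$ be a finitely supported distribution on the unit sphere, and draw $\tilde P$ as above. Put $D_r(x)=PD(x;r,\cdot)$ and $\tilde D_r(x)=\tilde PD(x;r,\cdot)$. With probability at least $1-\delta'$, for all $r>0$ and $x\in\R^d$,
\[
q^{-1}D_{qr}(x)-\nu\norm x\;\le\;\tilde D_r(x)\;\le\;qD_{r/q}(x)+\nu\norm x .
\]
\end{proposition}

The second says that distorting the norm causes only a relative error in the remainder, even when the remainder is far smaller than the distances that define it.

\begin{lemma}[Sketching]\label{lem:sketch}
With probability at least $1-\delta'$, we have $q^{-1/7}\norm{x}\le\norm{x}'\le q^{1/7}\norm{x}$ for all $x$. On this event, $q^{-1}D(x;r,u)\le D'(x;ru)\le qD(x;r,u)$ for all $x$, all $r>0$ and all unit $u$.
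\end{lemma}
\begin{proof}
If $W$ has $p$ orthonormal columns and $\Pi$ has $s$ rows, then $\E\norm{W^\top\Pi^\top\Pi W-I}_F^2\le2p^2/s$~\cite{mm,nn}. The space $E$ has dimension at most $Jk+1$ and is independent of $\Pi$, so Markov's inequality gives the first claim.

Let $y=ru$. If $x$ and $y$ are linearly dependent, the two norms are proportional on their span and the second claim follows. Otherwise, Taylor's formula for $\tau\mapsto\norm{\tau x-y}$ gives
\[
D(x;r,u)=\int_0^1(1-\tau)\frac{\norm{x\wedge y}^2}{\norm{\tau x-y}^3}\,d\tau,
\]
where $\norm{x\wedge y}$ is the area of the parallelogram spanned by $x$ and $y$. The same formula holds for $D'$ in the primed norm. Areas change by a factor of at most $q^{2/7}$ in either direction, so the integrand changes by a factor of at most $q^{4/7}q^{3/7}=q$.
\end{proof}

The third finds a point through which every near-minimizer can be partly reflected at little cost. For a general convex function, the usable fraction of the reflection can decay with the dimension. For a sum of distances it is a constant. Appendix~\ref{app:center} contains the proof.

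\begin{proposition}[Centering]\label{prop:center}
Let $Q(x)=a_0+\inp{\lambda}{x}+\sum_{l=1}^N\omega_l\norm{x-y_l}$ on a Euclidean space, with $\omega_l>0$, and let $Q^\star=\min Q$. Assume that $\sum_l\omega_l\le4$, that $Q(0)\le1$, and that $Q(x)\ge\norm x/2-6$ for all $x$. For every $\gamma\in(0,1]$ there is a point $x^+\in\operatorname{span}\{\lambda,y_1,\dots,y_N\}$ with $\norm{x^+}\le18$ such that
\[
Q\big(x^++\tfrac14(x^+-x)\big)\le Q^\star+C_1\gamma\qquad\text{whenever}\qquad Q(x)\le Q^\star+\gamma ,
\]
where $C_1$ is an absolute constant. Given the weights and the Gram matrix of $\lambda,y_1,\dots,y_N$, the coefficients of $x^+$ can be computed in time polynomial in $N$ and $\log((2+\max_l\norm{y_l})/\gamma)$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We show that $\Psi(v)\le\Gamma$ throughout. This suffices, since $g(v)-g^\star\le\Psi(v)$ and the final value of $\Gamma$ is at most $\eps$. The triangle inequality gives $\norm{v-v^\star}\le g(v)+g^\star$ for every $v$. As $g$ is $1$-Lipschitz, $\Psi(0)\le\norm{v^\star}\le2$.

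Consider an iteration that starts with $\Psi(v)\le\Gamma$, where $\eps\le\Gamma\le2$. Put $x^\star=v^\star-v$. Then $g(v)\le3$ and $\norm{x^\star}\le4$. Since $f(x^\star)\le0$,
\begin{equation}\label{eq:inv}
0\le D(x^\star)\le-\inp{\xi}{x^\star}\le\Gamma .
\end{equation}
Assume the conclusion of Lemma~\ref{lem:sketch}, and that of Proposition~\ref{prop:sample} in every shell. Let $\bar r_i$ be the radius of the shell of device $i$, and let $M(x)$ be the middle term of \eqref{eq:model}. The two results give
\begin{equation}\label{eq:sandwich}
\sum_i\alpha_iD(x;\bar r_i,u_i)-q\nu\norm x\;\le\;M(x)\;\le\;q^4\sum_i\alpha_iD(x;\bar r_i/q^2,u_i)+q^3\nu\norm x .
\end{equation}

\emph{The model lies above $f$.} Either $\bar r_i\le r_i$ or $r_i<\bar r_i=\nu$. In both cases $D(x;\bar r_i,u_i)\ge D(x;r_i,u_i)-2\nu$. Since $q\le1.1$, we also have $4\norm x'\ge(q+1)\norm x$. Hence
\begin{equation}\label{eq:above}
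Q(x)\ge f(x)+\nu\norm x\qquad\text{for all }x .
\end{equation}

\emph{The model is accurate near the optimum.} Let $x^\circ=x^\star/q^3$. If $r_i\le1/\nu$, then $\bar r_i\ge r_i/q$, and \eqref{eq:basic} gives $D(x^\circ;\bar r_i/q^2,u_i)\le q^{-3}D(x^\star;r_i,u_i)$. If $r_i>1/\nu$, then $\bar r_i\ge1/(q\nu)$, and \eqref{eq:basic} gives $D(x^\circ;\bar r_i/q^2,u_i)\le8q^{-3}\nu$. By \eqref{eq:sandwich} and \eqref{eq:inv},
\begin{align}
Q(x^\circ)&\le q^{-3}\inp{\xi}{x^\star}+qD(x^\star)+8q\nu+4\nu+20\nu\notag\\
&\le f(x^\star)+4\eta\Gamma+33\nu\;\le\;f(x^\star)+\gamma-7\nu,\label{eq:below}
\end{align}
where the last step uses $40\nu\le\eta\Gamma$. The spare terms $\nu\norm x$ in \eqref{eq:above} and $7\nu$ in \eqref{eq:below} are reserved for rounding errors. Together, the two bounds imply
\[
f(x^\star)\le Q^\star\le Q(x^\circ)\le f(x^\star)+\gamma .
\]

\emph{Centering contracts $\Psi$.} In the primed norm, $Q$ has the form required by Proposition~\ref{prop:center}, with $\lambda$ and all $y_l$ in $E$, and with $\norm{y_l}'\le1/\nu$. Its weights sum to at most $3q^2+4\nu\le4$. Moreover $Q(0)=4\nu$, $\gamma\le1$, and $Q(x)\ge f(x)\ge\norm x-2g(v)\ge\norm x'/2-6$. Applying the proposition to $x^\circ$, and allowing one extra $\gamma$ for rounding, we get
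\begin{equation}\label{eq:reflect}
f\big(x^++\tfrac14(x^+-x^\circ)\big)\le f(x^\star)+(C_1+2)\gamma .
\end{equation}
Let $\zeta\in\partial g(v+x^+)$ be arbitrary. Convexity and $f(x^+)\ge f(x^\star)$ give
\[
\inp{\zeta}{x^+-x^\circ}\le4(C_1+2)\gamma,\qquad \inp{\zeta}{-x^+}\le f(0)-f(x^\star)\le\Gamma .
\]
Since $x^+-x^\star=q^3(x^+-x^\circ)-(q^3-1)x^+$,
\[
\inp{\zeta}{x^+-x^\star}\le20q^3(C_1+2)\eta\Gamma+4\eta\Gamma\le C_2\eta\Gamma=\Gamma/K
\]
for $C_2=30(C_1+3)$. This is the invariant for the next iteration.

Appendix~\ref{app:impl} verifies the costs. It shows that each iteration involves at most $5J$ failure events, including those above, each of conditional probability at most $\delta'$. A union bound completes the proof.
\end{proof}

\section{A Matching Lower Bound}\label{sec:lower}

We now allow arbitrary protocols. Each round is a sum in an abelian group of order at most $2^b$, where $b\ge1$ is an integer. A device's summand may be any function of its index, its input, the earlier sums and shared random coins. Broadcasts and computation are free.

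\begin{theorem}\label{thm:lower}
Let $L=R+1$ and $\eps\le(32bL^4)^{-2L}$. There is an $m\le\eps^{-1/2}$ such that no $R$-round protocol achieves $g(v)\le g^\star+\eps$ with probability at least $1/2$ on all inputs of $m$ equally weighted points in $[0,1]$.
\end{theorem}

The bound carries over to $\R^d$, because projecting onto a line that contains the data does not increase $g$.

\begin{proof}
Let $B=16bL^4$. Draw independent uniform functions $X_1,\dots,X_L:[B]\to[B]$, and set $j_0=1$ and $j_t=X_t(j_{t-1})$.

\emph{The input.} Subdivide $[0,1]$ into a $B$-ary tree of equal intervals of depth $L$. Label each node by its position among its siblings, and label the root by $1$. Put one point at the midpoint of each leaf. Let $M_t=(2B-1)^{L-t}$. For a node of depth $t-1$ with label $a$, put $(B-X_t(a))M_t$ points at its left endpoint and $(X_t(a)-1)M_t$ at its right endpoint. Call the devices holding these points group $t$. Their inputs depend only on $X_t$.

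A subtree rooted at depth $t$ owns $M_t$ points, so $m=(2B-1)^L\le\eps^{-1/2}$. A node of depth $t-1$ with label $a$ owns exactly $(B-1)M_t$ points on each side of the subtree of child $X_t(a)$. The median is therefore the midpoint $v^\star$ of the leaf $(j_1,\dots,j_L)$, and $g(v)-g^\star\ge|v-v^\star|/m$. Since $\eps<1/(2mB^L)$, an accurate answer lies inside that leaf and determines $j_L$.

\emph{The information gained per round.} Fix the coins. Let $H_r$ consist of $j_1,\dots,j_r$ and the subtotals of all groups in the first $r$ rounds. Each value of $H_r$ is a product event in $(X_1,\dots,X_L)$, so the $X_t$ remain independent given $H_r$. Let $\tau_r$ be the expected total variation distance of $j_{r+1}$ from uniform, given $H_r$. Then $\tau_0=0$.

For $r<R$, let $Y$ be the subtotal of group $r+2$ in round $r+1$. Let $\Delta_j$ be the total variation distance of $X_{r+2}(j)$ from uniform, given $(H_r,Y)$. By the product structure, the law of $X_{r+2}$ given $H_{r+1}$ equals its law given $(H_r,Y)$. Likewise, the law of $j_{r+1}$ given $(H_r,Y)$ equals its law given $H_r$. Hence
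\[
\tau_{r+1}=\E\sum_j\Pr(j_{r+1}=j\mid H_r)\,\Delta_j\le\tau_r+\frac1B\sum_j\E\Delta_j .
\]
The pointers $j_1,\dots,j_r$ are independent of $X_{r+2}$, and the subtotals contain at most $bL^2$ bits. So $I(X_{r+2};H_r,Y)\le bL^2$. The entries of $X_{r+2}$ are independent, so their individual mutual informations with $(H_r,Y)$ sum to at most this amount. By Pinsker's inequality and concavity, the last term above is at most $\sqrt{bL^2/B}=1/(4L)$. Thus $\tau_R\le1/4$, and the protocol identifies $j_L$ with probability at most $1/4+1/B<1/2$.
\end{proof}

\begin{corollary}\label{cor:tight}
Let $\eps\le1/4$ and $b\ge d\log^C(d/\eps)$ for a sufficiently large absolute $C$. Consider inputs in $\R^d$ with $g(0)\le1$ and $m\le1/\eps$. The number of $b$-bit secure sums needed for accuracy $\eps$ with probability $2/3$ is $\Theta(1+\log(1/\eps)/\log b)$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} with $\delta=1/3$ and $K=\min\{b^{1/(2c_0)},2/\eps\}$. Words then have $O(\log(d/\eps))$ bits, and $d+Z$ of them fit in $b$ bits. Conversely, at least one round is needed, and Theorem~\ref{thm:lower} forces $2L\log(32bL^4)>\log(1/\eps)$. If $L\le b$, this gives $L=\Omega(\log(1/\eps)/\log b)$. Otherwise $L>b\ge\log(1/\eps)$.
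\end{proof}

\section{Conclusion}

A constant number of secure sums, observed to be enough in the experiments of~\cite{rfa}, also suffices in the worst case for accuracy $d^{-O(1)}$, once Weiszfeld's average is supplemented by a few short sums. The resulting number of rounds is optimal, and the same algorithm computes the geometric median to inverse-polynomial accuracy in linear time. Three questions remain open: the best exponent in the contraction factor $d^{\Omega(1)}$, whether linear time is possible deterministically, and whether this rate is compatible with a formal privacy guarantee for the transcript.

\appendix

\section{Sampling the Remainder: Proof of Proposition~\ref{prop:sample}}\label{app:sample}

We factor the remainder into a squared distance and a power series, and then control every term of the series by a variance computation. For a unit vector $u$, let $U_1(u)=u$ and $U_2(u)=uu^\top$. Matrices carry the Frobenius norm.

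\subsection{A Factorization}

\begin{lemma}\label{lem:factor}
Let $r>0$ and $\norm x\notin\{0,r\}$. Put $\hat x=x/\norm x$ and $\Lambda=(r+\norm x)/\big|r-\norm x\big|$. There are $a\in\{1,2\}$, a point $Y$ and a power series $\psi(t)=\sum_{p\ge0}\psi_pt^p$ such that
\[
D(x;r,u)=\norm{U_a(u)-Y}^2\,\psi(\inp{u}{\hat x})\qquad\text{for all unit }u .
\]
The minimum $\psi_{\min}$ of $\psi$ on $[-1,1]$ satisfies $0<\psi_{\min}\le\norm x$ and $\sum_p(p+1)|\psi_p|\le2\Lambda^3\psi_{\min}$.
\end{lemma}
\begin{proof}
By homogeneity, take $r=1$. Write $\rho=\norm x$, $t=\inp{u}{\hat x}$ and $\chi(t)=\sqrt{1+\rho^2-2\rho t}$. Then
\begin{gather*}
D(x;1,u)=\chi-1+\rho t=\tfrac12(\rho+1-\chi)(\rho-1+\chi),\\
(1+\rho)^2-\chi^2=2\rho(1+t),\qquad \chi^2-(1-\rho)^2=2\rho(1-t).
\end{gather*}
The series $\chi(0)-\chi(t)$ has nonnegative coefficients. Expanding a geometric series shows that the same is true of $1/(\chi(t)+\theta)$ for each $\theta>0$, with convergence on $[-1,1]$.

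If $\rho<1$, take $a=2$ and $Y=\hat x\hat x^\top$, so that $\norm{U_2(u)-Y}^2=2(1-t^2)$. Then
\[
\psi=\frac{\rho^2}{(\chi+1+\rho)(\chi+1-\rho)} .
\]
This function is increasing and has nonnegative coefficients. We have $\psi_{\min}=\rho^2/(4(1+\rho))$ and $\sum_p\psi_p=\psi(1)=\Lambda\psi_{\min}$. Since $\chi'=-\rho/\chi$, we also have $\sum_pp\psi_p=\psi'(1)\le2\rho(1-\rho)^{-2}\psi(1)\le\Lambda^3\psi_{\min}$.

If $\rho>1$, take $a=1$ and $Y=-\hat x$, so that $\norm{U_1(u)-Y}^2=2(1+t)$. Then
\[
\psi=\frac\rho2-\frac{\rho}{\chi+\rho+1} .
\]
Here $\psi_{\min}=\psi(1)=(\rho-1)/2$ and $\sum_p|\psi_p|\le(\rho+1)/2=\Lambda\psi_{\min}$. Finally, $\sum_pp|\psi_p|=|\psi'(1)|=1/(4(\rho-1))\le\Lambda^3\psi_{\min}$.
\end{proof}

\subsection{Uniform Approximation}

\myparagraph{The Scores}
Fix $a\in\{1,2\}$ and drop it from the notation. Let $V(u)=U(u)-U(e)$ and $\sigma^2=P\norm{U-PU}^2$. Since $e\sim P$, we have $\E P\norm V^2=2\sigma^2$. For $y\ne0$, the moments of a $\chi^2_4$ variable give
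\[
\E\norm{Gy}^2=4\norm y^2,\qquad \E\norm{Gy}^{-2}=\tfrac12\norm y^{-2}.
\]
Also, $\norm{uu^\top-ee^\top}^2=\frac12\norm{u-e}^2\norm{u+e}^2$ lies between $\min_\pm\norm{u\pm e}^2$ and twice that minimum. So for both values of $a$, given $e$,
\[
\E_G\,s^\circ(u)\le4\norm{V(u)}^2,\qquad \E_G\frac{\norm{V(u)}^4}{s(u)}\le2\norm{V(u)}^2 .
\]
Put $\Sigma^2=C(\sigma^2+\nu)/\delta'$. By \eqref{eq:scores} and Markov's inequality, with probability at least $1-\delta'/2$ the three quantities $P\norm V^2$, $Ps$ and $P(\norm V^4/s)$ are at most $\Sigma^2$, for both values of $a$. Condition on such $e$ and $G$. From $\pi\ge1/3$ and $\pi\ge s/(3Ps)$ we get
\begin{equation}\label{eq:moments}
P(1/\pi)\le3,\qquad P(\norm V^2/\pi)\le3\Sigma^2,\qquad P(\norm V^4/\pi)\le3\Sigma^4 .
\end{equation}

\myparagraph{Tensor Powers}
For $p\ge0$, consider the three vector-valued functions
\[
u^{\otimes p},\qquad \Sigma^{-1}V(u)\otimes u^{\otimes p},\qquad \Sigma^{-2}\norm{V(u)}^2u^{\otimes p}.
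\]
If $\Phi$ is any of them, $\tilde P\Phi$ is a mean of $k$ independent unbiased estimates of $P\Phi$. So \eqref{eq:moments} gives $\E\norm{(\tilde P-P)\Phi}^2\le3/k$. Let $\tau=C/\sqrt{k\delta'}$. Chebyshev's inequality and $\sum_p(p+1)^{-2}<\infty$ show that, with probability at least $1-\delta'/2$, we have $\norm{(\tilde P-P)\Phi}\le\tau(p+1)$ for all these functions, all $p$ and both $a$. Assume this event.

Take any $Y$ and any unit $\hat x$. Put $Y_0=Y-U(e)$ and $\mu=P\norm{U-Y}^2$. Then $\mu\ge\sigma^2$, and the triangle inequality in $L^2(P)$ gives $\norm{Y_0}\le\sqrt\mu+\Sigma$. Expand
\[
\norm{U-Y}^2=\norm V^2-2\inp{V}{Y_0}+\norm{Y_0}^2,\qquad \inp{u}{\hat x}^p=\inp{u^{\otimes p}}{\hat x^{\otimes p}}.
\]
The Cauchy--Schwarz inequality then yields
\[
\Big|(\tilde P-P)\big(\norm{U-Y}^2\inp{u}{\hat x}^p\big)\Big|\le\tau(p+1)(\Sigma+\norm{Y_0})^2\le\frac{C\tau}{\delta'}(p+1)(\mu+\nu).
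\]

\myparagraph{Summing the Series}
Suppose that $x\ne0$ and $r$ satisfy $\Lambda\le5/\eta$. Apply the last bound with $a$ and $Y$ from Lemma~\ref{lem:factor}. Since $\mu\psi_{\min}\le D_r(x)$ and $\psi_{\min}\le\norm x$,
\[
|\tilde D_r(x)-D_r(x)|\le\frac{C}{\eta^3\delta'^{3/2}\sqrt k}\big(D_r(x)+\nu\norm x\big)\le\frac\eta2D_r(x)+\nu\norm x
\]
by the choice of $k$. Thus $q^{-1}D_r(x)-\nu\norm x\le\tilde D_r(x)\le qD_r(x)+\nu\norm x$ for such $r$.

Now let $r$ be arbitrary. Of any two radii with ratio $q$, one differs from $\norm x$ by a factor of at least $\sqrt q$, and so has $\Lambda\le(\sqrt q+1)^2/\eta\le5/\eta$. Both $D_r$ and $\tilde D_r$ are nonincreasing in $r$. The pair $\{r,qr\}$ therefore gives the lower bound of Proposition~\ref{prop:sample}, and the pair $\{r/q,r\}$ gives the upper bound. At $x=0$ all terms vanish. \qed

\section{Finding a Central Point: Proof of Proposition~\ref{prop:center}}\label{app:center}

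A sublevel set of $Q$ can be long in only one direction. The procedure below finds a long chord if there is one, and returns its midpoint.

\subsection{The Procedure}

Let $\Omega=\sum_l\omega_l$, and let $F$ be the span of $\lambda$ and the $y_l$. The growth assumption implies $\norm\lambda\le\Omega-1/2$, so $Q$ is $8$-Lipschitz. Projection onto $F$ does not increase $Q$. Call $z=(z_l)\in F^N$ \emph{feasible} if $\norm{z_l}\le1$ for all $l$ and $\lambda+\sum_l\omega_lz_l=0$. For feasible $z$,
\begin{equation}\label{eq:dual}
Q(x)=Q_z+\sum_l\omega_l\big(\norm{x-y_l}-\inp{z_l}{x-y_l}\big),\qquad Q_z=a_0-\sum_l\omega_l\inp{z_l}{y_l}.
\end{equation}
Hence $Q_z\le Q^\star$. The optimality condition at a minimizer in $F$ provides a feasible $z$ with equality.

\begin{enumerate}[itemsep=1pt]
\item Find a feasible $z$ with $Q_z\ge Q^\star-\gamma$, and let $\Scal=\{x:Q(x)\le Q_z+2\gamma\}$.
\item For each $l$, find points $p_l^\pm\in\Scal\cap F$ that maximize $\pm\inp{z_l}{\cdot}$ over $\Scal$ to within $\gamma/32$.
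\item Return $x^+=(p_l^++p_l^-)/2$ for an index $l$ that maximizes $\inp{z_l}{p_l^+-p_l^-}$.
\end{enumerate}

The set $\Scal$ contains $\{Q\le Q^\star+\gamma\}$, and hence a ball of radius $\gamma/8$ centered in $F$. It is contained in $\{Q\le Q^\star+2\gamma\}$, and hence in the ball of radius $18$ about the origin. Within its affine hull, the feasible set of step 1 contains the ball of radius $1/8$ about the point $z_l\equiv-\lambda/\Omega$, and it has diameter at most $2\sqrt N$.

Given a separation oracle, the ellipsoid method approximately maximizes a linear function over a convex body. Its cost is polynomial in the dimension and in the logarithms of the ratio of outer to inner radius and of the inverse relative accuracy~\cite{gls}. All our programs have dimension at most $N(N+1)$ and explicit constraints, which gives the claimed cost.

\subsection{Curvature of a Distance}

\begin{lemma}\label{lem:curv}
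For all $y$ and all $h\ne0$,
\begin{equation}\label{eq:curvup}
\norm{y+h}+\norm{y-h}-2\norm y\le\frac{3\norm h^2}{\norm y+\norm h}.
\end{equation}
If $\norm z\le1$ and $|\inp{z}{h}|\le\frac34\norm h$, then
\begin{equation}\label{eq:curvlow}
\norm{y+h}+\norm{y-h}-2\inp{z}{y}\ge\frac{\norm h^2}{16(\norm y+\norm h)}.
\end{equation}
\end{lemma}
\begin{proof}
Let $\Delta$ be the left side of \eqref{eq:curvup}. Then $\Delta\norm y\le\norm h^2$ by \eqref{eq:basic}, and $\Delta\norm h\le2\norm h^2$. Adding the two gives \eqref{eq:curvup}.

Next let $y_\pm=y\pm h$ and $e_\pm=y_\pm-\norm{y_\pm}z$. Expanding the square gives
\[
\norm{e_\pm}^2\le2(\norm y+\norm h)\big(\norm{y_\pm}-\inp{z}{y_\pm}\big).
\]
On the other hand, $\inp{e_+-e_-}{h}=2\norm h^2-(\norm{y_+}-\norm{y_-})\inp{z}{h}\ge\norm h^2/2$. So $\norm{e_+}^2+\norm{e_-}^2\ge\norm h^2/8$, and \eqref{eq:curvlow} follows.
\end{proof}

For $t>0$, define $\kappa_o(t)=\sum_l\omega_lt^2/(\norm{o-y_l}+t)$. This is nondecreasing in $t$, and $\kappa_o(\theta t)\le\theta^2\kappa_o(t)$ for $\theta\ge1$. We record two consequences of the lemma.

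First, \eqref{eq:curvup} and $Q(o-h)\ge Q^\star$ give
\begin{equation}\label{eq:ball}
Q(o+h)\le Q^\star+4\gamma+3\kappa_o(t)\qquad\text{for }o\in\Scal\text{ and }\norm h\le t .
\end{equation}

Second,
\begin{equation}\label{eq:disc}
\kappa_o(t)\le128\gamma\qquad\text{if $\Scal$ contains a two-dimensional disc of radius $t$ about $o$.}
\end{equation}
To see this, let $h_1,h_2$ be orthogonal radii of the disc. For each $l$, choose a unit vector whose inner product with $o-y_l$ is $\norm{o-y_l}$. Its inner product with at least one $h_i$ has absolute value at most $t/\sqrt2$. Apply \eqref{eq:curvlow} to that $h_i$ and convexity to the other. Summing over $l$ gives
\[
\frac{\kappa_o(t)}{16}\le\sum_{i=1}^2\big(Q(o+h_i)+Q(o-h_i)-2Q(o)\big)\le8\gamma .
\]

\subsection{The Midpoint Is Central}

Fix $x\in\Scal$ and put $x^{\mathrm r}=x^++\frac14(x^+-x)$. We must show that $Q(x^{\mathrm r})\le Q^\star+C\gamma$. Let $o\pm h$ be the endpoints of a diameter of $\Scal$, and let $\ell=\norm h$. Note that $\ell\ge\gamma/8$, so the tolerance in step 2 is at most $\ell/4$.

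\myparagraph{The Round Case}
Suppose that $|\inp{z_l}{h}|\le3\ell/4$ for every $l$. By \eqref{eq:dual} and \eqref{eq:curvlow},
\[
\kappa_o(\ell)\le16\big(Q(o+h)+Q(o-h)-2Q_z\big)\le64\gamma .
\]
Since $o,x,x^+\in\Scal$, we have $\norm{x^{\mathrm r}-o}\le3\ell$. The claim follows from \eqref{eq:ball}.

\myparagraph{The Elongated Case}
Otherwise, some $\inp{z_l}{\cdot}$ varies by at least $3\ell/2$ over $\Scal$. For the index chosen in step 3, write $\bar z=z_l$ and $p=(p_l^+-p_l^-)/2$. Then $x^+\pm p\in\Scal$ and
\[
\ell/2\le\inp{\bar z}{p}\le\norm p\le\ell .
\]
Decompose $x-x^+=\theta p+y$ with $\inp{\bar z}{y}=0$. The points $p_l^\pm$ are extreme to within $\ell/4$, so $|\theta|\le3/2$. Consequently $\norm y\le2\ell+\frac32\ell\le7\norm p$. The point $x^+-\theta p/2$ lies in $\Scal$, and
\[
x^{\mathrm r}=\tfrac12(x^+-\theta p/2)+\tfrac12(x^+-y/2).
\]
By convexity, it remains to bound $Q(x^+-y/2)$, and we may assume $y\neq0$.

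The set $\Scal$ contains $\frac13x+\frac23(x^+-\theta p/2)=x^++y/3$. It therefore contains the triangle with vertices
\[
x^+,\qquad x^++\frac y7,\qquad x^++\frac{\norm y}{7}\,\frac{p}{\norm p}.
\]
The two sides at $x^+$ have length $\norm y/7$. The distance from $p$ to the line $\R y$ is at least $\inp{\bar z}{p}\ge\norm p/2$, so the angle between these sides has sine at least $1/2$. Dividing the area by the semiperimeter shows that the inradius is at least $\norm y/56$.

Let $o'$ be the incenter. By \eqref{eq:disc}, $\kappa_{o'}(\norm y)\le56^2\cdot128\gamma$. The point $x^+-y/2$ is within distance $\norm y$ of $o'$, so \eqref{eq:ball} gives $Q(x^+-y/2)\le Q^\star+C\gamma$. \qed

\section{Implementation: Full Details}\label{app:impl}

This appendix proves parts (i) and (ii) of Theorem~\ref{thm:main}. The quantities $J$, $k$, $1/\delta'$, the number of rows of $\Pi$ and the cost of Proposition~\ref{prop:center} are all polynomial in $K\log(1/\eps)/\delta$. We take $c_0$ large enough that $Z$ bounds every such polynomial used below. If a failure event occurs, the algorithm stops at its budget and may return any point.

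\myparagraph{Sampling with One Sum}
Suppose that device $i$ knows its probability $p_i$, where $\sum_ip_i=1$, and that we want $k$ independent draws. Put $\mu=8k/\delta'$, and divide the message into $\lceil\mu^2/\delta'\rceil$ slots. Device $i$ makes a $\mathrm{Poisson}(\mu p_i)$ number of copies of its record and adds each, together with a flag, to a uniformly random slot.

The expected number of colliding pairs is at most $\delta'/2$. By Chebyshev's inequality, there are fewer than $k$ copies with probability at most $4/\mu\le\delta'/2$. Conditionally on the occupancy counts, the owners of the copies are independent with law $p$. So with probability at least $1-\delta'$, the first $k$ occupied slots hold the required sample.

This implements Sums 2 and 4 for all shells in parallel, since Sums 1 and 3 supply the normalizing constants. Devices remember their slots, so the server can address the coefficients for Sum 5 by slot. Only Sums 1 and 5 carry a $d$-dimensional vector. The broadcasts total $O(d+Z)$ numbers per iteration.

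\myparagraph{Sequential Cost}
The vectors $u_i$ are never formed explicitly. We compute $r_i^2=\norm{w_i}^2-2\inp{w_i}{v}+\norm v^2$. Any linear image of $u_i=(w_i-v)/r_i$ is obtained from the images of $w_i$ and $v$, and any combination of the $u_i$ is a combination of the $w_i$ and $v$. The initial change of origin is handled in the same way.

So $\xi$, all scores, the inner products $\inp{\xi}{u_i}$ and the step cost $O(\nnz+m+d+Z)$ operations. Applying $\Pi$ to a vector costs one operation per nonzero coordinate, and each sampled device is sketched only once. The draws use prefix sums and binary search, at cost $O(m+Jk\log m)=O(m+Z)$. Centering works on the sketches alone and costs $O(Z)$. This proves (ii).

\myparagraph{Finite Words}
Let $\iota$ be the largest power of two not exceeding $\nu/(100md)$. Rounding means coordinatewise rounding to multiples of $\iota$. We modify the messages as follows.
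\begin{enumerate}[label=(\alph*),itemsep=2pt]
\item In Sum 1, device $i$ rounds $\alpha_iu_i$. The resulting $\bar\xi$ is within $\nu/100$ of $\xi$, and it replaces $\xi$ in the model. For all other purposes, the device rounds $\alpha_i$ down and replaces $u_i$ by $\bar u_i=y_i/\norm{y_i}$, where $y_i$ is the rounding of $u_i$. Thus $\norm{\bar u_i-u_i}\le\nu/50$.

For $x\neq0$ and $\hat x=x/\norm x$, the identity $\norm{x-ru}=\big\lVert\,\norm x\,u-r\hat x\,\big\rVert$ shows that $D(x;r,u)$ is $2\norm x$-Lipschitz in $u$. With \eqref{eq:basic}, this implies that each of the two terms of \eqref{eq:f} changes by at most $\nu\norm x/10$. The spare terms in \eqref{eq:above} and \eqref{eq:below} absorb these changes.

\item In Sum 2, the pilot sends the rounding $\bar y$ of $Ge$, which has error at most $2\iota$. Devices form their scores from $(\norm{G\bar u_i\mp\bar y}+2\iota)^2$, rounded up. These scores lie between $s^\circ$ and $2s^\circ+32\iota^2+\iota$, so they satisfy \eqref{eq:scores}.

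\item Sum 3 is then exact. In Sum 4, a sampled device sends its scores, $\norm{y_i}^2$, $\inp{\bar\xi}{y_i}$ and $\Pi y_i$. From these the server recovers the record of $\bar u_i$ exactly. All numbers in Sums 1--4 are multiples of $\iota^2$. They are bounded by a polynomial in $dZ$ when $\norm G_F^2\le4d/\delta'$, which fails with probability at most $\delta'$.

\item In Sum 5, each device rounds its summand and reduces it modulo $64$. The server does the same with its multiple of $\bar\xi$. Individual summands may be large, but $\norm{x^+}\le18q<20$, so the total determines $x^+$ to within $\nu$. Since $f$ is $1$-Lipschitz, this changes the left side of \eqref{eq:reflect} by at most $5\nu/4\le\gamma$, as allowed there.
\end{enumerate}
Words of $O(\log(mdZ/\eps))$ bits therefore suffice, which proves (i).

\myparagraph{Failure Events}
An iteration has at most $J$ failure events from Proposition~\ref{prop:sample}, $2J$ from drawing the samples, one from Lemma~\ref{lem:sketch} and one from the bound on $G$. Their number is at most $3J+2\le5J$, as used in the proof of Theorem~\ref{thm:main}.

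\end{document}
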